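\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\SSS}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{def}

\title{The Cost of a Rank Bound in the Quotient Geometry\\ of Correlation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
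The quotient distance $d_k$ between two $m\times m$ correlation matrices of rank at most $k$ can decrease when the rank parameter is raised to $K>k$. This paper determines by how much. Writing $d_k^2=n\pi^2+\theta^2$ with $n$ an integer and $0\le\theta<\pi$, we prove that
\[
d_K^2\ \ge\ n\pi^2/2+2\arccos^2\bigl(\cos^2(\theta/2)\bigr).
\]
For all $2\le k<K$, with $m$ unrestricted, this bound is optimal at every value of $d_k$. In particular $d_k\le\sqrt2\,d_K$, and $d_k\le d_K+d_K^3/48+O(d_K^5)$, with best possible constants. We then show that once the parameter exceeds the ranks of both matrices by $j\ge2$, raising it further changes the distance by a factor of at most $\exp((\pi-2)/(j-1))$. The order $1/j$ is optimal among bounds that do not depend on the size or the ranks. Finally, computing $d_k$ to inverse-polynomial accuracy is NP-hard, already for $k=m-1$, whereas rounding the solution of one convex program gives an alignment within a factor $\sqrt2$ of the optimum.
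\end{abstract}

\section{Introduction}

Correlation matrices are the Gram matrices of families of unit vectors. Those met in practice are often singular, because they come from a factor model or from a short time series. Comparing and averaging them requires a distance, and the geometries designed for full-rank correlation matrices, such as those in \cite{TP22}, do not apply to them.

Chen \cite{Chen} developed a geometry that does. A correlation matrix of size $m$ and rank at most $k$ is a configuration of $m$ points on the sphere $\SSS^{k-1}$, taken up to an orthogonal transformation; see also \cite{GP}. If $Z_1$ and $Z_2$ are the Gram matrices of $(x_i)$ and $(y_i)$, their distance is given by
\begin{equation}\label{eq:dk}
d_k(Z_1,Z_2)^2=\min_{O\in\cO(k)}\sum_{i=1}^m\arccos^2(x_i^\top Oy_i).
\end{equation}
With chords in place of arcs one obtains the Bures--Wasserstein distance \cite{MA,TP23}, which is the same for every admissible $k$. Chen found that \eqref{eq:dk} behaves differently: for $k<K\le m$ one has $d_K\le d_k$, and the inequality can be strict \cite[Proposition 3.6]{Chen}. The parameter must therefore be chosen before any data are analyzed. The default proposed in \cite{Chen} is $k=m$, while the application in that paper takes $k$ equal to the rank of the data.

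The best estimates on the effect of this choice that we know are due to Bisson, Loiseaux and Pennec \cite{BLP}. They show that, for $k\ge2$, $d_k$ is the length metric that $d_K$ induces on the matrices of rank at most $k$ \cite[Theorem 3.13]{BLP}. Thus $d_k-d_K$ is the detour forced by the rank bound. By comparing chords with arcs they obtain
\begin{equation}\label{eq:BLP}
d_k-d_K\le(\pi/3-1)\,d_K^3\qquad\text{when }d_K\le1
\end{equation}
\cite[Theorem 10.4 and Corollary 10.5]{BLP}. At all scales, the same comparison gives $d_k\le(\pi/2)\,d_K$.

A separate body of work relaxes optimization problems over orthogonal matrices and rounds the relaxed solution. Grothendieck-type inequalities do this for quadratic objectives \cite{BKS,NRV}. Closest to our setting, Amir, Kovalsky and Dym \cite{AKD} obtain a factor $\sqrt2$ for the robust Procrustes problem, whose objective is a sum of unsquared Euclidean distances. For certain linear objectives over correlation matrices, a rank bound $j$ is known to cost a relative error $O(1/j)$ \cite{BOV,MMMO}. None of these results covers the objective in \eqref{eq:dk}.

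In this paper we ask \emph{exactly which pairs of numbers $(d_k,d_K)$ can occur}. Our first result answers this question up to closure. For $A\ge0$, write $A=n\pi^2+\theta^2$ with $n$ a nonnegative integer and $0\le\theta<\pi$, and set
\begin{equation}\label{eq:Lambda}
\Lambda(A)=\frac{n\pi^2}{2}+2\arccos^2\Bigl(\cos^2\frac\theta2\Bigr).
\end{equation}
We prove in Theorem~\ref{thm:range} that any two matrices of rank at most $k$ satisfy
\[
\Lambda(d_k^2)\le d_K^2\le d_k^2 .
\]
For any fixed $2\le k<K$, the pairs that occur as $m$ varies are dense in this region. The region does not depend on $k$ or $K$. Its lower boundary is a chain of congruent arcs, which touches the line $d_K^2=d_k^2/2$ exactly when $d_k^2$ is a multiple of $\pi^2$. It follows that the optimal global constant is $\sqrt2$ rather than $\pi/2$, and that the optimal coefficient in \eqref{eq:BLP} as $d_K\to0$ is $1/48$. The proof rounds the singular values of a contraction at a common threshold. Its main ingredient is a moment inequality which, for the $p$-th term of the power series of $\arccos^2$, uses only the thresholds in $[-1/p,1/p]$.

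Our second result shows that a few spare dimensions remove most of the dependence on the parameter. If both matrices have rank at most $r$, $j\ge2$ and $r+j\le K\le m$, then
\[
d_K\le d_{r+j}\le\exp\Bigl(\frac{\pi-2}{j-1}\Bigr)\,d_K
\]
(Theorem~\ref{thm:spare}). Hence $O(1/\varepsilon)$ spare dimensions reproduce the default distance $d_m$ up to a factor $1+\varepsilon$, however large $r$ and $m$ are. In the worst case, this order is also necessary.

Our third result concerns computation. The gradient method of \cite{Chen} is guaranteed to accumulate only at critical points. We prove that computing the distance itself to inverse-polynomial accuracy is NP-hard, even for $k=m-1$ (Theorem~\ref{thm:hard}). On the other hand, the proof of our first result is constructive. It gives a deterministic algorithm that encloses $d_k$ between two numbers whose ratio is at most $\sqrt2$.

Section~\ref{sec:prelim} expresses all the distances through one convex function. Sections~\ref{sec:range}, \ref{sec:spare} and \ref{sec:comp} treat the three results in turn, and Section~\ref{sec:concl} lists what remains open. The hardness proof is in the Appendix.

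\subsection{Notation}
The Euclidean norm of a vector and the spectral norm of a matrix are both written $\norm{\cdot}$, and $\norm{\cdot}_{\rm F}$ is the Frobenius norm. Standard basis vectors are written $e_a$. We work with the following sets.
\begin{itemize}
\item $\Pi^m\SSS^{r-1}$ consists of the $m\times r$ matrices with unit rows. The rows of $X,Y\in\Pi^m\SSS^{r-1}$, viewed as column vectors, are $x_i,y_i$. We specify $X$ and $Y$ by listing the \emph{row pairs} $(x_i,y_i)$.
\item $\Corr(m,[r])=\{XX^\top\mid X\in\Pi^m\SSS^{r-1}\}$ consists of the correlation matrices of rank at most $r$, and $\Corr(m,r)$ of those of rank exactly $r$.
\item $\cO(r)$ is the orthogonal group, and $\cB(r)=\{U\in\RR^{r\times r}\mid\norm U\le1\}$ is the set of contractions.
\end{itemize}
The \emph{defect} of $U\in\cB(r)$ is $\df(U)=\rank(I-U^\top U)$, the number of its singular values that are less than $1$. The distance $d_k$ is written $d^{{\rm orb},k}$ in \cite{Chen}. We drop its arguments when they are clear.

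\section{Preliminary}\label{sec:prelim}

This section collects standard facts. Section~\ref{sec:contr} rewrites the distances as minima over sets of contractions, and Section~\ref{sec:arccos} records what we need about $\arccos^2$.

\subsection{Distances and contractions}\label{sec:contr}

Let $f(t)=\arccos^2t$. For $X,Y\in\Pi^m\SSS^{r-1}$, define the loss
\[
\ell(U)=\sum_{i=1}^mf(x_i^\top Uy_i),\qquad U\in\cB(r).
\]
The next proposition combines an observation from the proof of \cite[Proposition 3.6]{Chen} with the classical dilation of a contraction \cite{Halmos}.

\begin{proposition}\label{prop:contr}
For $X,Y\in\Pi^m\SSS^{r-1}$ and $r\le k\le m$,
\[
d_k(XX^\top,YY^\top)^2=\min\{\ell(U)\mid U\in\cB(r),\ \df(U)\le k-r\}.
\]
\end{proposition}

\begin{proof}
Append $k-r$ zero columns to $X$ and $Y$. The sum in \eqref{eq:dk} becomes $\ell(U)$, where $U$ is the upper left $r\times r$ block of $O$. If $L$ is the block below $U$, then $I-U^\top U=L^\top L$, so $\df(U)\le k-r$. Conversely, let $U$ be a contraction with $\df(U)\le k-r$. By the singular value decomposition we may assume that it is diagonal and nonnegative. Each diagonal entry less than $1$ can be completed to a plane rotation by using one of the $k-r$ extra coordinates. So $U$ is the upper left block of an element of $\cO(k)$.
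\end{proof}

\subsection{The squared arccosine}\label{sec:arccos}

Put $h(s)=f(1-s)=4\arcsin^2\sqrt{s/2}$. Euler's series for $\arcsin^2$ (see \cite{Lehmer}) gives
\begin{equation}\label{eq:series}
h(s)=\sum_{p\ge1}c_ps^p=2s+\frac{s^2}{3}+\cdots,\qquad c_p=\frac{2^{p+1}}{p^2\binom{2p}{p}}>0,\qquad 0\le s\le2 .
\end{equation}
In particular $h$, $f$ and $\ell$ are convex. With $b=\sin^2(\theta/2)$, definition \eqref{eq:Lambda} reads
\begin{equation}\label{eq:Lambda2}
A=n\,h(2)+h(2b),\qquad\Lambda(A)=2n\,h(1)+2h(b).
\end{equation}
Formula \eqref{eq:Lambda} remains valid at $\theta=\pi$, so $\Lambda$ is continuous and strictly increasing. Since $\cos^2(\theta/2)\le\cos(\theta/2)$, we have
\begin{equation}\label{eq:half}
\Lambda(A)\ge A/2,\quad\text{with equality if and only if $A$ is an integer multiple of $\pi^2$.}
\end{equation}
The identity $\arccos t=\pi/2-\arcsin t$ gives
\begin{equation}\label{eq:pair}
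f(t)+f(-t)=\pi^2/2+2\arcsin^2t .
\end{equation}

The second derivative of $f$ is unbounded near $-1$, so we need a relative form of Taylor's formula.

\begin{proposition}\label{prop:taylor}
If $|t|<1$, $0\le\rho<1$ and $|\Delta|\le\rho(1-|t|)$, then
\[
f(t+\Delta)\le f(t)+f'(t)\Delta+\frac{f(t)\,\Delta^2}{2(1-\rho)^2(1-t^2)^{3/2}} .
\]
\end{proposition}

\begin{proof}
Let $t=\cos\alpha$ with $0<\alpha<\pi$. Then
\[
f'(t)=-\frac{2\alpha}{\sin\alpha}=-2\int_0^\infty\frac{dv}{\cosh v+t},\qquad
f''(t)=\frac{2(\sin\alpha-\alpha\cos\alpha)}{\sin^3\alpha}=2\int_0^\infty\frac{dv}{(\cosh v+t)^2},
\]
where the first integral is evaluated by substituting $e^v$. For $t'$ between $t$ and $t+\Delta$ we have $\cosh v+t'\ge(1-\rho)(\cosh v+t)$, so $f''(t')\le(1-\rho)^{-2}f''(t)$. Moreover,
\[
(1-t^2)^{3/2}f''(t)=2\int_0^\alpha\varphi\sin\varphi\,d\varphi\le\alpha^2=f(t).
\]
The claim follows from Taylor's formula with the Lagrange remainder.
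\end{proof}

\section{The joint range of $d_k$ and $d_K$}\label{sec:range}

In this section we prove the main theorem.

\begin{theorem}\label{thm:range}
Let $1\le k<K$.
\begin{enumerate}
\item[(i)] For all $m\ge K$ and all $Z_1,Z_2\in\Corr(m,[k])$, we have $\Lambda(d_k^2)\le d_K^2\le d_k^2$.
\item[(ii)] Let $k\ge2$. As $m\ge K$ and $Z_1,Z_2\in\Corr(m,k)$ vary, the pairs $(d_k^2,d_K^2)$ form a dense subset of
\[
\{(A,B)\mid A\ge0,\ \Lambda(A)\le B\le A\}.
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:threshold} introduces the rounding and its moment inequality, which concerns one row pair. Section~\ref{sec:lower} combines the rows and proves (i). Section~\ref{sec:sharp} proves (ii) and derives the sharp constants.

\subsection{Threshold rounding}\label{sec:threshold}

Let $U\in\cB(k)$ have singular value decomposition $U=P\diag(u_1,\dots,u_k)Q^\top$. For $\tau\in[-1,1]$, define
\begin{equation}\label{eq:Otau}
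O_\tau=P\diag\bigl(\epsilon_1(\tau),\dots,\epsilon_k(\tau)\bigr)Q^\top,\qquad
\epsilon_a(\tau)=\begin{cases}+1,&\tau<u_a,\\-1,&\tau\ge u_a.\end{cases}
\end{equation}
These matrices are orthogonal, at most $k+1$ of them are distinct, and $U=\frac12\int_{-1}^1O_\tau\,d\tau$. This is the level-set decomposition behind the Lov\'asz extension \cite{Lovasz}, applied to singular values.

\begin{proposition}[Moment inequality]\label{prop:moment}
Let $x,y\in\SSS^{k-1}$ and $g(\tau)=(1-x^\top O_\tau y)/2$. For every integer $p\ge1$,
\[
p\int_{-1/p}^{1/p}g(\tau)^p\,d\tau\le(1-x^\top Uy)^p .
\]
\end{proposition}

\begin{proof}
Let $s=1-x^\top Uy=\int_{-1}^1g$. The case $p=1$ is an equality, so let $p\ge2$. With $\xi=P^\top x$ and $\zeta=Q^\top y$,
\[
g(\tau)=\frac14\norm{x-O_\tau y}^2=\frac14\sum_{a=1}^k\bigl(\xi_a-\epsilon_a(\tau)\zeta_a\bigr)^2 .
\]
Each summand is a nonnegative monotone function of $\tau$. Therefore
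\[
g(\tau)\le g(\tau')+g(\tau'')\qquad\text{whenever }\tau'\le\tau\le\tau''.
\]
Let $\mu$ be the maximum of $g$ on $[-1/p,1/p]$. Then $g(-\tau)+g(\tau)\ge\mu$ for all $\tau\in[1/p,1]$, and so $\int_{-1/p}^{1/p}g\le s-(1-1/p)\mu$. It follows that
\[
p\int_{-1/p}^{1/p}g^p\le p\mu^{p-1}\Bigl(s-\mu+\frac\mu p\Bigr)=\mu^p+p\mu^{p-1}(s-\mu)\le s^p,
\]
by the convexity of $s\mapsto s^p$.
\end{proof}

For $0<|\tau|\le1$, define the polynomial
\[
\chi_\tau(z)=\sum_{1\le p\le1/|\tau|}p\,c_p\,z^p .
\]
Multiply the moment inequality by $c_p$ and sum over $p$. All terms are nonnegative, so \eqref{eq:series} yields
\begin{equation}\label{eq:row}
\int_{-1}^1\chi_\tau(g(\tau))\,d\tau\le f(x^\top Uy).
\end{equation}
For a constant $z\in[0,1]$, termwise integration gives
\begin{equation}\label{eq:const}
\int_{-1}^1\chi_\tau(z)\,d\tau=2h(z).
\end{equation}

\subsection{The lower bound}\label{sec:lower}

A row pair contributes $h(2g(\tau))\in[0,\pi^2]$ to $\ell(O_\tau)$. The next proposition shows that, for a given total loss, the sum of the $\chi_\tau$ is least when the loss is concentrated on as few rows as possible. This is the source of the integer $n$ in \eqref{eq:Lambda}.

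\begin{proposition}\label{prop:pack}
Let $n\ge0$ be an integer, $b\in[0,1)$ and $z_1,\dots,z_m\in[0,1]$. If $\sum_ih(2z_i)\ge n\pi^2+h(2b)$, then
\[
\sum_{i=1}^m\chi_\tau(z_i)\ge n\chi_\tau(1)+\chi_\tau(b)\qquad\text{for all }0<|\tau|\le1 .
\]
\end{proposition}

\begin{proof}
Define $\phi:[0,\pi^2]\to\RR$ by $\phi(h(2z))=\chi_\tau(z)$. It is continuous and increasing, and $\phi(0)=0$. For $0<z<1$,
\[
\phi'(h(2z))=\frac{\sum_p\gamma_p\alpha_pz^{p-1}}{\sum_p\alpha_pz^{p-1}},\qquad
\alpha_p=p\,2^pc_p,\qquad
\gamma_p=\begin{cases}p\,2^{-p},&p\le1/|\tau|,\\0,&p>1/|\tau|.\end{cases}
\]
The sequence $(\gamma_p)_{p\ge1}$ is nonincreasing. As in the classical lemma of Biernacki and Krzy\.z \cite{BK}, the quotient is then nonincreasing in $z$, because the numerator of its derivative is
\[
\sum_{p<q}\alpha_p\alpha_q(\gamma_p-\gamma_q)(p-q)z^{p+q-3}\le0 .
\]
Hence $\phi$ is concave.

Put $v_i=h(2z_i)$ and $A=n\pi^2+h(2b)$. Since $\phi$ is increasing, we may lower the $v_i$ until $\sum_iv_i=A$. On the polytope $\{v\in[0,\pi^2]^m\mid\sum_iv_i=A\}$, the concave function $\sum_i\phi(v_i)$ attains its minimum at a vertex. A vertex has at most one coordinate outside $\{0,\pi^2\}$, so the value there is $n\phi(\pi^2)+\phi(h(2b))=n\chi_\tau(1)+\chi_\tau(b)$.
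\end{proof}

\begin{proposition}\label{prop:round}
For all $X,Y\in\Pi^m\SSS^{k-1}$ and $U\in\cB(k)$, the matrices \eqref{eq:Otau} satisfy
\[
\Lambda\Bigl(\min_{\tau}\ell(O_\tau)\Bigr)\le\ell(U).
\]
\end{proposition}

\begin{proof}
Write $A=\min_\tau\ell(O_\tau)$ as in \eqref{eq:Lambda2}, and let $g_i(\tau)=(1-x_i^\top O_\tau y_i)/2$. For every $\tau$ we have $\sum_ih(2g_i(\tau))=\ell(O_\tau)\ge A$. We apply \eqref{eq:row}, Proposition~\ref{prop:pack} and \eqref{eq:const}, in this order:
\[
\ell(U)\ge\int_{-1}^1\sum_{i=1}^m\chi_\tau(g_i(\tau))\,d\tau
\ge\int_{-1}^1\bigl(n\chi_\tau(1)+\chi_\tau(b)\bigr)\,d\tau=2nh(1)+2h(b)=\Lambda(A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}(i)]
Take factors $X,Y\in\Pi^m\SSS^{k-1}$ of $Z_1,Z_2$. Proposition~\ref{prop:contr} gives Chen's inequality $d_K\le d_k$, and a contraction $U$ with $\ell(U)=d_K^2$. Since $d_k^2\le\min_\tau\ell(O_\tau)$ and $\Lambda$ is increasing, Proposition~\ref{prop:round} gives $\Lambda(d_k^2)\le d_K^2$.
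\end{proof}

\subsection{Sharpness}\label{sec:sharp}

The example in \cite[Proposition 3.6]{Chen} rests on two row pairs of the form $(e,e)$ and $(e,-e)$. We use many tilted copies of these two pairs, and we hold the remaining directions fixed by repeating rows.

\begin{proof}[Proof of Theorem~\ref{thm:range}(ii)]
Fix $\theta_1,\dots,\theta_q\in[0,\pi]$, not all zero, and set
\[
b_\nu=\sin^2(\theta_\nu/2),\qquad v_\nu^\pm=\cos(\theta_\nu/2)\,e_1\pm\sin(\theta_\nu/2)\,e_k .
\]
Take the row pairs $(v_\nu^+,v_\nu^+)$ and $(v_\nu^+,v_\nu^-)$ for $\nu\le q$, and $N\ge1$ copies of $(e_a,e_a)$ for each $a<k$. Both factors have rank $k$, and $m\ge K$ for large $N$. The loss is
\[
\ell_N(U)=\ell_0(U)+N\sum_{a<k}f(U_{aa}),
\]
where $\ell_0$ is the loss of the first $2q$ pairs. A contraction with $U_{aa}=1$ for all $a<k$ has the form $D_u=\diag(1,\dots,1,u)$ with $|u|\le1$, and
\begin{equation}\label{eq:Du}
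\ell_N(D_u)=\ell_0(D_u)=\sum_{\nu=1}^q\bigl[h(b_\nu(1-u))+h(b_\nu(1+u))\bigr].
\end{equation}

Let $\cA\subseteq\cB(k)$ be compact and contain $I$, and let $U_N$ minimize $\ell_N$ on $\cA$. Since $\ell_N(U_N)\le\ell_0(I)$, every accumulation point of $(U_N)$ is some $D_u\in\cA$. Since also $\ell_0(U_N)\le\ell_N(U_N)\le\ell_0(D_u)$ for every $D_u\in\cA$, we obtain
\[
\lim_{N\to\infty}\min_{\cA}\ell_N=\min\{\ell_0(D_u)\mid D_u\in\cA\}.
\]
We apply this to the sets in Proposition~\ref{prop:contr}. For $d_k$, only $u=\pm1$ is allowed. For $d_K$, every $u$ is allowed, and the even convex function \eqref{eq:Du} is least at $u=0$. Thus
\[
(d_k^2,d_K^2)\longrightarrow\Bigl(\sum_\nu\theta_\nu^2,\ \sum_\nu2h(b_\nu)\Bigr)\qquad(N\to\infty).
\]

Now fix $A>0$ and $q>A/\pi^2$. The set of $(\theta_\nu)\in[0,\pi]^q$ with $\sum_\nu\theta_\nu^2=A$ is connected, being convex in the variables $\theta_\nu^2$. At its point $(\pi,\dots,\pi,\theta,0,\dots,0)$, the sum $\sum_\nu2h(b_\nu)$ equals $\Lambda(A)$. At its point with equal coordinates, this sum tends to $A$ as $q\to\infty$, because $2h(\sin^2(\theta/2))\sim\theta^2$ as $\theta\to0$. By the intermediate value theorem, every $(A,B)$ with $\Lambda(A)\le B<A$ is a limit of pairs $(d_k^2,d_K^2)$, and so is $(A,A)$. Letting $A\to0$ gives the origin.
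\end{proof}

\begin{corollary}\label{cor:constants}
Let $k<K\le m$ and $Z_1,Z_2\in\Corr(m,[k])$. Then $d_k\le\sqrt2\,d_K$. If $d_K\le\pi/\sqrt2$, then
\begin{equation}\label{eq:local}
d_k\le2\arcsin\Bigl(\sqrt2\,\sin\frac{d_K}{2\sqrt2}\Bigr)=d_K+\frac{d_K^3}{48}+O(d_K^5).
\end{equation}
For any fixed $2\le k<K$, neither $\sqrt2$ nor $1/48$ can be replaced by a smaller constant in a bound that is uniform in $m$.
\end{corollary}

\begin{proof}
The first bound follows from Theorem~\ref{thm:range}(i) and \eqref{eq:half}. If $d_K^2\le\pi^2/2=\Lambda(\pi^2)$, then $d_k\le\pi$, and the theorem gives
\[
8\arcsin^2\bigl(\sin(d_k/2)/\sqrt2\bigr)=\Lambda(d_k^2)\le d_K^2 .
\]
This rearranges to \eqref{eq:local}. Optimality follows from Theorem~\ref{thm:range}(ii), applied at the points $(A,\Lambda(A))$ with $A=\pi^2$ and with $A\to0$.
\end{proof}

\section{Spare dimensions}\label{sec:spare}

In the extremal examples above, the parameter $k$ equals the rank of the matrices. This section shows that the distance is much less sensitive once the parameter exceeds that rank.

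\begin{theorem}\label{thm:spare}
\begin{enumerate}
\item[(i)] Let $j\ge2$ and $r+j\le K\le m$. All $Z_1,Z_2\in\Corr(m,[r])$ satisfy
\[
d_{r+j}\le\exp\Bigl(\frac{\pi-2}{j-1}\Bigr)\,d_K .
\]
\item[(ii)] Let $j\ge1$, $r=2j$ and $m=8j^2$. There are distinct $Z_1,Z_2\in\Corr(m,r)$ with
\[
d_{r+j}^2\ge\Bigl(1+\frac1{\pi^2j}\Bigr)\,d_m^2 .
\]
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:contr}, part (i) asks us to move all but $j$ singular values of a contraction to $1$ at little cost. In Section~\ref{sec:skew} we raise many singular values at once by a random skew-symmetric perturbation, whose cost is inversely proportional to their number. In Section~\ref{sec:floor} we iterate this step.

\subsection{A skew-symmetric perturbation}\label{sec:skew}

Let $S\subseteq\{1,\dots,r\}$ be nonempty with $|S|$ even. Choose a perfect matching of $S$ uniformly at random, and let
\[
J=\sum_{\{a,a'\}}\pm\,(e_ae_{a'}^\top-e_{a'}e_a^\top).
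\]
The sum runs over the matched pairs, and the signs are independent and uniform. Then $J^\top=-J$, $\norm J=1$ and $\EE J=0$.

\begin{proposition}\label{prop:skew}
Let $U=\diag(u_1,\dots,u_r)$ with $0\le u_a\le1$, and suppose that $u_a\le\sigma<1$ for all $a\in S$. Let $0<\varepsilon<1-\sigma$ and $\rho=\varepsilon/\sqrt{1-\sigma}$. Then $U+\varepsilon J\in\cB(r)$. Its singular values can be listed as $\tilde u_1,\dots,\tilde u_r$ with $\tilde u_a=u_a$ for $a\notin S$ and
\[
\tilde u_a\ge u_a+\sqrt{\sigma^2+\varepsilon^2}-\sigma\qquad\text{for }a\in S .
\]
Moreover, for all $X,Y\in\Pi^m\SSS^{r-1}$,
\begin{equation}\label{eq:step}
\EE\,\ell(U+\varepsilon J)\le\Bigl(1+\frac{\varepsilon^2}{(|S|-1)(1-\rho)^2(2-\sigma)\sqrt{1-\sigma}}\Bigr)\,\ell(U).
\end{equation}
\end{proposition}

\begin{proof}
The block of $U+\varepsilon J$ on $S$ has norm at most $\sigma+\varepsilon<1$, so $U+\varepsilon J$ is a contraction. For a matched pair $\{a,a'\}$, put $\bar u=(u_a+u_{a'})/2\le\sigma$. The corresponding $2\times2$ block has singular values
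\[
\sqrt{\bar u^2+\varepsilon^2}\pm(u_a-u_{a'})/2 .
\]
Thus $u_a$ and $u_{a'}$ both increase by $\sqrt{\bar u^2+\varepsilon^2}-\bar u\ge\sqrt{\sigma^2+\varepsilon^2}-\sigma$.

It suffices to prove \eqref{eq:step} for one row pair $(x,y)$. Put
\[
t=x^\top Uy,\qquad\Delta=\varepsilon\,x^\top Jy,\qquad v=\frac{x+y}2,\qquad w=\frac{x-y}2,\qquad\omega=2\norm{v_S}\norm{w_S},
\]
where $v_S,w_S$ are the restrictions to $S$. We have $\norm v^2+\norm w^2=1$ and $t=v^\top Uv-w^\top Uw$. Hence
\[
1-t\ge(1-\sigma)\norm{v_S}^2+\norm{w_S}^2,\qquad1+t\ge(1-\sigma)\norm{w_S}^2+\norm{v_S}^2 .
\]
Applying the arithmetic--geometric mean inequality to each bound, and the Cauchy--Schwarz inequality to their product, we get
\begin{equation}\label{eq:omega}
1-|t|\ge\sqrt{1-\sigma}\,\omega,\qquad\sqrt{1-t^2}\ge\frac{2-\sigma}{2}\,\omega .
\end{equation}
Since $x^\top Jy=-2v^\top Jw$, we have $|\Delta|\le\varepsilon\omega\le\rho(1-|t|)$, and $\rho<1$. If $|t|=1$, then $\Delta=0$ and there is nothing to prove, so let $|t|<1$.

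Two given elements of $S$ are matched with probability $1/(|S|-1)$. By Lagrange's identity,
\[
\EE\Delta^2=\frac{4\varepsilon^2}{|S|-1}\sum_{\substack{a,a'\in S\\a<a'}}(v_aw_{a'}-v_{a'}w_a)^2\le\frac{\varepsilon^2\omega^2}{|S|-1}.
\]
Multiplying the two bounds in \eqref{eq:omega} and using $1-|t|\le1-t^2$ gives
\[
\omega^2\le\frac{2(1-t^2)^{3/2}}{(2-\sigma)\sqrt{1-\sigma}} .
\]
Since $\EE\Delta=0$, taking expectations in Proposition~\ref{prop:taylor} proves \eqref{eq:step}.
\end{proof}

\subsection{Raising the singular values}\label{sec:floor}

\begin{proof}[Proof of Theorem~\ref{thm:spare}]
(i) Take factors $X,Y\in\Pi^m\SSS^{r-1}$. For $\sigma\in[0,1]$, let $\cA_\sigma$ be the set of contractions with at most $j$ singular values less than $\sigma$, and let $V(\sigma)=\min_{\cA_\sigma}\ell$. The sets $\cA_\sigma$ are compact and nonempty, they decrease with $\sigma$, and $\cA_\sigma=\bigcap_{\sigma'<\sigma}\cA_{\sigma'}$ for $\sigma>0$. So $V$ is nondecreasing and left-continuous. By Proposition~\ref{prop:contr},
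\[
V(0)\le d_K^2,\qquad V(1)=d_{r+j}^2 .
\]
We claim that for each $\sigma\in[0,1)$, as $\eta\downarrow0$,
\begin{equation}\label{eq:dini}
V(\sigma+\eta)\le\Bigl(1+\frac{\kappa(\sigma)}{j-1}\,\eta+o(\eta)\Bigr)V(\sigma),\qquad
\kappa(\sigma)=\frac{2\sigma}{(2-\sigma)\sqrt{1-\sigma}} .
\end{equation}

Let $U$ attain $V(\sigma)$. After orthogonal changes of coordinates in $X$ and in $Y$, which do not affect $V$, we may assume that $U=\diag(u_a)$ with $u_a\ge0$. Put $\sigma'=\sigma+\eta$ and $S_0=\{a\mid u_a<\sigma'\}$. If $|S_0|\le j$, then $U\in\cA_{\sigma'}$ and $V(\sigma')=V(\sigma)$.

Suppose that $|S_0|>j$. If $|S_0|$ is even, let $S=S_0$. Otherwise, obtain $S$ from $S_0$ by removing an index at which $u_a$ is least. In both cases $|S|\ge j$. For small $\eta$, Proposition~\ref{prop:skew} applies with $\sigma'$ in place of $\sigma$ and with $\varepsilon^2=2\sigma'\eta+\eta^2$. It raises every $u_a$ with $a\in S$ by at least $\eta$. Hence $\tilde u_a<\sigma'$ only if $u_a<\sigma$ or $a$ is the removed index. There are at most $j$ indices with $u_a<\sigma$, and if there are any, the removed index is among them. So $U+\varepsilon J\in\cA_{\sigma'}$ for every outcome of $J$, and $V(\sigma')\le\EE\,\ell(U+\varepsilon J)$. Since $\varepsilon^2=2\sigma\eta+o(\eta)$ and $\rho\to0$, the bound \eqref{eq:step} gives \eqref{eq:dini}.

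By \eqref{eq:dini}, $V$ is also right-continuous. The continuous function
\[
\sigma\mapsto V(\sigma)\exp\Bigl(-\frac1{j-1}\int_0^\sigma\kappa\Bigr)
\]
has nonpositive upper right Dini derivative on $[0,1)$, so it is nonincreasing on $[0,1]$. The substitution $z=\sqrt{1-\sigma}$ gives
\[
\int_0^1\kappa=4\int_0^1\frac{1-z^2}{1+z^2}\,dz=2\pi-4 .
\]
Thus $V(1)\le e^{(2\pi-4)/(j-1)}V(0)$, and (i) follows by taking square roots.

(ii) Take the $2r^2=m$ row pairs $(e_a,\pm e_{a'})$ with $a,a'\le r$. Both factors have rank $r$. By \eqref{eq:pair},
\[
\ell(U)=\frac{r^2\pi^2}2+2\sum_{a,a'}\arcsin^2U_{aa'}\ge2\pi^2j^2+2\norm U_{\rm F}^2,
\]
with equality at $U=0$. Since $\df(0)=r\le m-r$, we get $d_m^2=2\pi^2j^2>0$. A contraction of defect at most $j$ has at least $r-j=j$ singular values equal to $1$. Hence $d_{r+j}^2\ge2\pi^2j^2+2j$, as required.
\end{proof}

\section{Computing the distance}\label{sec:comp}

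The problem \eqref{eq:dk} is not convex, and the convergence guarantee for Riemannian gradient descent \cite[Proposition 4.1]{Chen} concerns critical points only. This section gives a global guarantee, and then a limit on what any efficient method can achieve.

\subsection{A certified alignment}

Proposition~\ref{prop:round} leads to Algorithm~\ref{alg:round}. Its output can also serve as the starting point of a descent method, which preserves the guarantee below.

\begin{algorithm}[ht]
\caption{Relaxation and threshold rounding for $d_k$}\label{alg:round}
\begin{algorithmic}
\REQUIRE $X,Y\in\Pi^m\SSS^{k-1}$.
\STATE Find a minimizer $\hat U$ of the convex function $\ell$ on the convex set $\cB(k)$.
\STATE From a singular value decomposition of $\hat U$, form the at most $k+1$ matrices \eqref{eq:Otau}.
\STATE Let $\hat O$ be one of them with the least loss.
\RETURN $\hat O$, $\ell(\hat U)$ and $\ell(\hat O)$.
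\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
The output of Algorithm~\ref{alg:round} satisfies
\[
\ell(\hat U)\le d_k^2\le\ell(\hat O)\le\Lambda^{-1}\bigl(\ell(\hat U)\bigr)\le2\,\ell(\hat U).
\]
If $\hat U$ minimizes $\ell$ only up to an additive error $\eta$, then $\ell(\hat O)\le2d_k^2+2\eta$.
\end{proposition}

\begin{proof}
The first two inequalities hold because $\hat O\in\cO(k)\subseteq\cB(k)$. The other two are Proposition~\ref{prop:round} and \eqref{eq:half}. These hold for any contraction $\hat U$, which gives the last statement.
\end{proof}

\subsection{Hardness}

Accurate computation is hard even under the mildest rank bound.

\begin{theorem}\label{thm:hard}
Given $m$ and matrices $Z_1,Z_2\in\Corr(m,m-1)$ with rational entries, it is NP-hard to compute $d_{m-1}(Z_1,Z_2)^2$ within an additive error of $10^{-5}m^{-4}$.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. It uses the row pairs $(e,e)$ and $(e,-e)$ once more. These reward an alignment that turns $e$ towards some orthogonal direction $w$. The other rows make this turn cheapest when $w$ lies in a prescribed subspace and has coordinates of equal modulus, and it is NP-hard to decide whether such a $w$ exists.

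\section{Conclusion}\label{sec:concl}

We have found the optimal size-independent relation between the quotient distances for two values of the rank parameter. The choice of the parameter changes a distance by a factor of at most $\sqrt2$, and by a factor $1+O(1/j)$ once there are $j$ spare dimensions. The factor $\sqrt2$ is also achieved by an algorithm, while accurate computation is NP-hard. Three questions remain open.
\begin{itemize}
\item The examples in Section~\ref{sec:sharp} require $m\to\infty$. We have not determined the joint range of $(d_k,d_K)$ for a fixed size $m$.
\item Theorem~\ref{thm:spare} gives the order of the worst relative error but not its constant. For large $j$, the error lies between $(1/(2\pi^2)+o(1))/j$ and $(\pi-2+o(1))/j$.
\item By Corollary~\ref{cor:constants}, no rounding can beat $\sqrt2$ when measured against the relaxation in Algorithm~\ref{alg:round}. Theorem~\ref{thm:hard} does not exclude a better constant factor by other methods.
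\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\paragraph{The source problem.}
Let $M$ be a matrix with $n$ columns and entries in $\{0,\pm1\}$, with exactly three nonzero entries in each column. We first check that it is NP-hard to decide whether $Mz=0$ for some $z\in\{\pm1\}^n$.

One-in-three satisfiability without negated literals is NP-complete \cite[Problem LO4]{GJ}. It asks for a truth assignment that makes exactly one variable true in each of a list of triples. Introduce one extra variable $z_0$, and encode a triple $\{a,b,c\}$ by the equation $z_a+z_b+z_c+z_0=0$. Up to a global sign $z_0=1$, and the equation then says that exactly one of $z_a,z_b,z_c$ is $+1$. List every equation twice, so that each variable occurs at least twice. Replace each occurrence by a new variable, and link the copies of each old variable in a cycle by equations $z-z'=0$. The new system is equivalent to the old one, and each variable occurs in exactly three equations.

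\paragraph{The instance.}
Let $C=\frac12I_n+\frac16M^\top M$, a positive definite correlation matrix. Put $m=n+2$ and
\[
Z_1=\begin{pmatrix}1&1\\1&1\end{pmatrix}\oplus C,\qquad Z_2=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\oplus C .
\]
These are rational matrices in $\Corr(m,m-1)$. Let $v_1,\dots,v_n$ be the rows of $C^{1/2}$. They are unit vectors with $\sum_iv_iv_i^\top=C$. In $\RR^{n+1}=\RR e_0\oplus\RR^n$, the row pairs are $(e_0,e_0)$, $(e_0,-e_0)$ and $(v_i,v_i)$ for $i\le n$. Define
\[
\Gamma(\beta)=\frac{\pi^2}2+2\arcsin^2\beta+n\,h\Bigl(\frac{1-\beta}{2n}\Bigr),\qquad\Gamma_*=\min_{0\le\beta\le1}\Gamma(\beta).
\]

\paragraph{A lower bound for the loss.}
Write $O\in\cO(n+1)$ as
\[
O=\begin{pmatrix}O_{00}&\xi^\top\\ *&B\end{pmatrix},\qquad\beta=|O_{00}|,\qquad\xi=\sqrt{1-\beta^2}\,w,\quad\norm w=1 .
\]
Then $B^\top B=I-\xi\xi^\top$. So $B=WH$, where $W$ is orthogonal and $H=I-(1-\beta)ww^\top$. Since $H^2\preceq H$,
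\[
\norm{H-B}_{\rm F}^2\le\tr\bigl((I-W)H(I-W)^\top\bigr)=2\tr(H-B).
\]
Also, $2I-B-B^\top=(I-B)^\top(I-B)+\xi\xi^\top\succeq\xi\xi^\top$. With $s_i=1-v_i^\top Bv_i$, these two facts give
\[
\sum_{i=1}^ns_i=\frac12\tr(I-B)+\frac16\tr\bigl(M(I-B)M^\top\bigr)
\ge\frac{1-\beta}2+\frac14\norm{H-B}_{\rm F}^2+\frac1{12}\norm{M\xi}^2 .
\]
Let $\bar s=(1-\beta)/(2n)$. By \eqref{eq:series}, $h'(\bar s)\ge2$ and $h(s)\ge h(\bar s)+h'(\bar s)(s-\bar s)+\frac13(s-\bar s)^2$ on $[0,2]$. Summing over $i$ and using \eqref{eq:pair} for the first two row pairs, we obtain
\begin{equation}\label{eq:hardlb}
\ell(O)\ge\Gamma(\beta)+\frac12\norm{H-B}_{\rm F}^2+\frac16\norm{M\xi}^2+\frac13\sum_{i=1}^n(s_i-\bar s)^2 .
\end{equation}
In particular $d_{m-1}^2\ge\Gamma_*$.

\paragraph{A solution gives equality.}
Suppose that $Mz=0$ with $z\in\{\pm1\}^n$, and let $w=z/\sqrt n$. Then $C^{1/2}w=w/\sqrt2$. Let $O$ be the rotation by the angle $\arccos\beta$ in the plane spanned by $e_0$ and $w$. It has $B=H$ and $s_i=(1-\beta)(v_i^\top w)^2=\bar s$, so $\ell(O)=\Gamma(\beta)$. Minimizing over $\beta$ gives $d_{m-1}^2=\Gamma_*$.

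\paragraph{Near equality gives a solution.}
Suppose that $\ell(O)\le\Gamma_*+\delta^2$ with $\delta=1/(100n^2)$. By convexity,
\[
\Gamma_*\le\Gamma(0)\le\pi^2/2+h(1/2)=\pi^2/2+\pi^2/9 .
\]
Hence $2\arcsin^2\beta\le\pi^2/9+\delta^2\le\pi^2/8$, that is, $\beta\le1/\sqrt2$. Thus $1-\beta^2\ge1/2$ and $1-\beta\ge1/4$. Now \eqref{eq:hardlb} gives
\[
\norm{H-B}_{\rm F}\le\sqrt2\,\delta,\qquad\norm{Mw}^2\le12\,\delta^2,\qquad|s_i-\bar s|\le\sqrt3\,\delta .
\]
Let $\tilde w=\sqrt2\,C^{1/2}w$. Then $1-v_i^\top Hv_i=(1-\beta)\tilde w_i^2/2$, and this number differs from $s_i$ by at most $\sqrt2\,\delta$. Therefore
\[
\frac{1-\beta}2\,\Bigl|\tilde w_i^2-\frac1n\Bigr|\le4\delta,\qquad\text{and so}\qquad\Bigl||\tilde w_i|-\frac1{\sqrt n}\Bigr|\le32\sqrt n\,\delta .
\]
Let $z\in\{\pm1\}^n$ be the vector of signs of $\tilde w$. Then $\norm{z/\sqrt n-\tilde w}\le32n\delta$. The matrices $C$ and $M^\top M$ commute and $\norm C\le n$, so $\norm{M\tilde w}^2\le2n\norm{Mw}^2\le24n\delta^2$. Finally, $\norm M\le\norm M_{\rm F}=\sqrt{3n}$. Altogether,
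\[
\norm{Mz}\le\sqrt n\,\bigl(\sqrt{24n}\,\delta+32n\sqrt{3n}\,\delta\bigr)\le61n^2\delta<1 .
\]
Since $Mz$ has integer entries, $Mz=0$.

\paragraph{The reduction.}
We have shown that $d_{m-1}^2=\Gamma_*$ if the system has a solution, and that $d_{m-1}^2>\Gamma_*+10^{-4}n^{-4}$ otherwise. The bound on $\Gamma(0)$ above shows that $\Gamma$ attains its minimum in $[0,1/\sqrt2]$. There it is Lipschitz with a constant independent of $n$, so a grid search computes $\Gamma_*$ within $10^{-5}m^{-4}$ in polynomial time. An approximation of $d_{m-1}^2$ with the same accuracy then decides the source problem. \qed

\end{document}
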